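# THE WEAK FORM OF PEANO'S THEOREM FOR CAPUTO EQUATIONS OF ORDER AT MOST ONE CHARACTERIZES LOCALLY COMPACT CLOSED CONVEX CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a closed convex cone in a real Banach space. If $C$ is locally compact, every Caputo equation of order $0<q\le 1$ with a continuous $C$-valued right-hand side is locally solvable from every point of $C$. We prove that otherwise there is one bounded continuous map $f:C\to C$ such that ${}^cD^qx=f(x)$ has no local solution, for any initial value and any order $0<q\le1$. The same map works for all Volterra equations with a positive, nonincreasing, convex, integrable kernel. We obtain the same dichotomy for closed cones of fuzzy numbers, with the equation in its generalized Hukuhara integral form, and for the equations ${}^cD^qx=G(x)-x$ given by continuous self-maps $G$ of a closed convex set.

*Key words and phrases.* Peano theorem, Caputo derivative, fuzzy numbers, convex cone, Volterra equation, viability.

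2020 *Mathematics Subject Classification.* Primary: 34A08, 34G20. Secondary: 34A07, 45D05.

## 1. Introduction

Fuzzy numbers can be added and multiplied by nonnegative scalars, but in general they cannot be subtracted. The natural state space of a fuzzy differential equation is therefore a convex cone, and a basic question is on which cones continuity alone guarantees a solution. We consider it for the problem

$$ {}^cD^qx(t)=f(t,x(t)),\qquad x(0)=x_0,\qquad 0<q\le 1, \tag{1.1}$$

where $x_0$ and the values of $f$ lie in a closed convex cone $C$. By a solution we always mean a continuous solution of the corresponding integral equation.

For $q=1$, the link between Peano's theorem and local compactness of cones of fuzzy numbers goes back to Kaleva [10]; see also the discussion in [6, 11, 14]. For the full space of fuzzy numbers, Donchev and Nosheen [4] describe Peano's theorem as probably false. El Mfadel, Melliani and Elomari [5, Theorem 3.1] state, for $0<q<1$, that (1.1) is solvable exactly when the cone is locally compact. Their argument passes to the closed linear span of the cone, and this does not suffice. A locally compact cone can have an infinite-dimensional span (Example 4.1), and a counterexample on the span need not map the cone into itself.

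Much more is known when $q=1$ and $C$ is a whole Banach space. After Dieudonné's example [3], Godunov [8] showed that Peano's theorem fails in every infinite-dimensional Banach space. The *weak form* of the theorem asks only for one solution, with a freely chosen initial value. It was disproved by Godunov [7] in Hilbert space, by Shkarin [19] in spaces having a complemented subspace with an unconditional basis, and by Hájek and Johanis [9] in spaces having an infinite-dimensional separable quotient. For $q<1$, sufficient conditions for existence can be found in [17] and its references.

We prove that even the weak form characterizes local compactness.

* On every closed convex cone that is not locally compact, a single bounded continuous autonomous field with values in the cone has no solution for any initial value and any $0<q\le1$. The same field has no solution for any positive, nonincreasing, convex, integrable memory kernel (Theorem 3.2).
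* For $0<q\le 1$, the same holds on closed cones of fuzzy numbers, with both branches of the generalized Hukuhara difference allowed (Theorem 3.3). For solutions of the integral equation, this proves a much stronger form of the statement in [5].
* Every closed convex set that is not locally compact has a continuous self-map $G$ such that ${}^cD^qx=G(x)-x$ has no solution for any $0<q\le 1$ (Theorem 3.4). Klee's theorem [13] gives a self-map without fixed points, which excludes only the constant solutions.

In each case, local compactness gives a solution from every initial value. To our knowledge, the failure of the weak form for $q<1$ is new even in Hilbert space. As a by-product, the case $q=1$ removes the separable quotient assumption from [9].

We borrow several devices. The clock coordinate, the dense set of singular times and the use of both sides of a singular time come from [9, 19]. Bartle–Graves selections are used in [9], there to lift examples from quotients. Moving along a path through a noncompact sequence is an idea of Klee [13]. The main new ingredient deals with memory. When $q<1$, a coordinate keeps moving after its right-hand side has been switched off, so it cannot store information exactly. We compensate for this motion by a scalar feedback that acts like dry friction.

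Section 2 collects the tools. Section 3 constructs a model equation in $c_0$ and derives the three theorems from it. Section 4 gives two examples, and Section 5 lists the questions that remain.

## 2. Preliminaries

All Banach spaces are real, $B_X$ is the closed unit ball of $X$, and all convex sets are nonempty. By scaling, a closed convex cone $C\subset X$ is locally compact if and only if $C\cap B_X$ is compact.

### 2.1. Kernels and fractional integrals

We write $(a*F)(t)=\int_0^ta(t-s)F(s)\,ds$.

**Definition 2.1.** A function $a:(0,T]\to(0,\infty)$ is an *admissible kernel* if it is integrable, nonincreasing and convex.

Such a kernel is continuous. The kernel $t^{q-1}/\Gamma(q)$ of the fractional integral $I^q$ is admissible for $0<q\le1$, and so is every nonzero, locally integrable, completely monotone kernel. In a Banach space, (1.1) is equivalent to $x=x_0+I^qf(\cdot,x)$; see [17, Theorem 9]. A *local solution* is a continuous solution on some interval $[0,T']$ with $T'>0$.

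**Lemma 2.1.** *Let $a$ be admissible on $(0,T]$ and let $A=\int_0^Ta$.*

(a) *If $0<r\le r_1\le r_2\le T$, then $a(T)\le a(r_1)\le A/r$ and $a(r_1)-a(r_2)\le 4Ar^{-2}(r_2-r_1)$.*

(b) *Let $F:[0,T]\to[0,\sigma]$ be continuous, $w=a*F$ and $s<t$. If $F=0$ on $[s,t]$, then $w(t)\le w(s)$. If $F=\sigma$ on $[s,t]$, then $w(t)-w(s)\ge\sigma a(T)(t-s)$.*

*Proof.* (a) Monotonicity gives $ra(r)\le A$. By convexity, the absolute value of a difference quotient of $a$ on $[r,T]$ is at most $(a(r/2)-a(r))/(r/2)\le4A/r^2$.

(b) The first assertion holds because $F\ge0$ and $a$ is nonincreasing. Applying it to $\sigma-F$ gives $w(t)-w(s)\ge\sigma\int_s^ta$ in the second case. ∎

### 2.2. Fuzzy numbers

Let $E^n$ be the set of normal, fuzzy convex, upper semicontinuous, compactly supported fuzzy sets on $\mathbb R^n$. It is complete for the metric $D(u,v)=\sup_\alpha d_H([u]^\alpha,[v]^\alpha)$, where $[u]^\alpha$ are the level sets and $d_H$ is the Hausdorff distance. The support functions of the level sets give a map

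$$\iota:E^n\to\ell_\infty([0,1]\times S^{n-1}),\qquad (\iota u)(\alpha,p)=\max_{y\in[u]^\alpha}\langle p,y\rangle ,$$

which is isometric, additive and positively homogeneous, and which carries the fuzzy integral to the Bochner integral [2]. The isometric involution $(Rh)(\alpha,p)=h(\alpha,-p)$ satisfies $\iota((-1)u)=R\iota u$.

**Definition 2.2.** We write $u\ominus_{gH}v=w$ if $u=v+w$ or $v=u+(-1)w$. A *solution of the fuzzy problem* (1.1) on $[0,T]$ is a continuous function $x$ such that

$$x(t)\ominus_{gH}x_0=I^qf(\cdot,x)(t),\qquad 0\le t\le T. \tag{2.1}$$

*Remark 2.1.* The $d$-monotone solutions considered in [5] satisfy (2.1), by [5, Lemma 3.1]. Our nonexistence statement therefore covers them. Our existence statement concerns (2.1) and does not assert $d$-monotonicity.

### 2.3. Coordinates along a noncompact set

We use two classical facts.

* A subset of a dual Banach space that has $0$ in its weak* closure but not in its norm closure contains a basic sequence [1, Theorem 1.5.2].
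* A quotient map between Banach spaces has a continuous, positively homogeneous right inverse. This is the Bartle–Graves theorem in the form of [15, Proposition 7.2].

**Lemma 2.2.** *Let $S$ be a bounded subset of a Banach space $Z$ that is not relatively compact. There are $e_1,e_2,\ldots\in S$ and a continuous map $\Lambda:Z\to c_0$ such that*

$$\Lambda\Big(\omega z+\sum_k\xi_ke_k\Big)=\omega\Lambda(z)+\xi\qquad(z\in Z,\ \omega\ge0,\ \xi\in\ell_1). \tag{2.2}$$

*Proof.* Take a $\delta$-separated sequence in $S$, for some $\delta>0$, and a weak* cluster point $e\in Z^{**}$ of it. After removing at most one term, all terms are at distance at least $\delta/2$ from $e$. Hence there are terms $e_k$ such that $(e_k-e)$ is a basic sequence. Its coefficient functionals are uniformly bounded.

The closed spans of the tails of a basic sequence intersect in $\{0\}$. So if $e\ne0$, we may discard finitely many terms and assume that $e$ is outside the closed span of $(e_k-e)$. In either case, the coefficient functionals have uniformly bounded extensions to $Z^{**}$ that vanish at $e$. Their restrictions $e_k^*$ to $Z$ satisfy $e_k^*(e_l)=\delta_{kl}$.

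Let $Z_0$ be the closed span of the $e_k$. By density, $\Phi y=(e_k^*(y))_k$ defines a bounded operator $\Phi:Z_0\to c_0$. Let $\Psi$ be a continuous, positively homogeneous right inverse of the quotient map $Q:Z\to Z/Z_0$. Then $\Lambda(z)=\Phi(z-\Psi(Qz))$ satisfies (2.2). ∎

## 3. The Fractional Initial Value Problem on Cones and Convex Sets

### 3.1. A model equation

Lemma 2.2 lets a field read coordinates in $c_0$ and act through coefficients in $\ell_1$. To stay in a cone, these coefficients must be nonnegative. This dictates the form of the following theorem.

**Theorem 3.1.** *There is a continuous map $g:\mathbb R\times c_0\to\ell_1$, with nonnegative coordinates and $\|g\|_1\le1$, that has the following property. Let $a$ be admissible on $(0,T]$. Let $\tau,\mu\in C[0,T]\cap C^1(0,T)$ satisfy $\mu>0$ on $[0,T]$ and $\tau'>0$ on $(0,T)$. Then no continuous $z:[0,T]\to c_0$ satisfies*

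$$z(t)=z(0)+\mu(t)\int_0^ta(t-s)\,g(\tau(s),z(s))\,ds,\qquad0\le t\le T. \tag{3.1}$$

The idea is as follows. The state consists of blocks $y^1,y^2,\dots$. Block $j$ is pushed at an index lying beyond all the large coordinates of block $j+1$. It is pushed both before and after block $j+1$ is, so the initial value cannot hide the change in block $j+1$. A feedback variable $u_j$ prevents memory from spreading the push over many indices. The indices must then increase each time $j$ decreases, which is impossible along infinitely many blocks.

*Proof.* **Step 1. The field.** Fix continuous functions on $\mathbb R$ as follows:

* $\varphi$ has values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$;
* $\chi$ has values in $[0,1]$ and period $1$, equals $0$ on $[0,\frac14]$ and equals $1$ on $[\frac12,\frac34]$;
* $\rho$ has values in $[1,4]$ and period $4$, and $\rho(x)=4-x$ on $[0,3]$;
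* $\kappa(x)=\max\{-1,\min\{1,x\}\}$.

For $\nu\in\mathbb R$ put $p(\nu)=\big(\varphi((k-\nu)/4)\big)_{k\ge1}$. Then $p:\mathbb R\to\ell_1$ is continuous, $\|p\|_1\le8$, and $p_k(\nu)=1$ when $|k-\nu|\le2$.

For $Y\in c_0$ and $\frac12\le\lambda\le5$ put

$$N(Y,\lambda)=\sup_{k\ge1}k\,(|Y_k|-\lambda)_++8(6-\lambda).$$

Locally only finitely many indices contribute to the supremum, so $N$ is continuous. The definition gives

$$N\ge8,\qquad\text{and}\qquad N(Y,\lambda)\ge k+8\ \text{ if }|Y_k|\ge6, \tag{3.2}$$

$$N(Y',\lambda')\ge N(Y,\lambda)+8(\lambda-\lambda')\quad\text{if }\lambda-\lambda'\ge\|Y-Y'\|_\infty. \tag{3.3}$$

Partition the coordinates so that $z\in c_0$ is written as $(u_j,y^j)_{j\ge1}$, with $u_j\in\mathbb R$ and $y^j\in c_0$. Put

$$d_j=4^{-j},\qquad b_{j,0}=-d_j,\qquad b_{j,1}=d_j,\qquad b_{j,2}=2d_j .$$

For $(\theta,z)\in\mathbb R\times c_0$ let $\theta_{j,i}=(\theta-b_{j,i})/d_j^7$, and define

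$$\lambda_{j,0}=5,\qquad \lambda_{j,i}=\rho\big(u_j/d_j^9+2i\big)+d_j^3\kappa(\theta_{j,i})\quad(i=1,2),$$

$$\nu_{j,i}=N\big(y^{j+1}/d_j^9,\lambda_{j,i}\big)\quad(i=0,1,2).$$

Let $g_0(\theta,z)$ have, as its $y^j$-component and its $u_j$-component respectively,

$$d_j\sum_{i=0}^2\varphi(\theta_{j,i})\,p(\nu_{j,i})\qquad\text{and}\qquad d_j^4\sum_{i=1}^2\varphi(\theta_{j,i})\,\chi(\nu_{j,i}). \tag{3.4}$$

For fixed $j$, the three functions $\varphi(\theta_{j,i})$ have disjoint supports. So the two components have total $\ell_1$-norm at most $9d_j$. By uniform convergence, $g_0$ is continuous into $\ell_1$, and $\|g_0\|_1\le3$.

Now enumerate the rationals as $(\beta_n)$. Split $\mathbb N$ into infinitely many infinite sets, write accordingly $z=(z^{(n)})_n$ with $z^{(n)}\in c_0$, and put

$$g(\theta,z)=\Big(\tfrac13\,2^{-n}g_0(\theta-\beta_n,z^{(n)})\Big)_{n\ge1}.$$

This map is continuous and nonnegative, with $\|g\|_1\le1$.

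Suppose that (3.1) has a solution. Choose $\beta_n\in(\tau(0),\tau(T))$ and keep only the $n$th part of the equation. Replace $\tau$ by $\tau-\beta_n$ and absorb the factor $2^{-n}/3$ into $\mu$. We obtain a solution $z$ of (3.1) with $g_0$ in place of $g$, where $\tau(t_*)=0$ for some $t_*\in(0,T)$. We show that this is impossible.

**Step 2. Time windows.** From now on, all quantities are evaluated at $(\tau(t),z(t))$. Fix a compact interval $U\subset(0,T)$ with $t_*$ in its interior. On $U$, the functions $\tau'$ and $\mu$ lie between positive constants and $\mu'$ is bounded. The letters $c$ and $M$ denote positive constants independent of $j$, which may change from line to line. We consider only $j\ge j_0$, where $j_0$ is large enough for the finitely many inequalities below.

The sets

$$W_{j,i}=\{t:|\tau(t)-b_{j,i}|\le d_j^7\},\qquad P_{j,i}=\{t:|\tau(t)-b_{j,i}|\le d_j^7/2\}$$

are intervals in $U$, with $cd_j^7\le|P_{j,i}|\le|W_{j,i}|\le Md_j^7$. The intervals

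$$W_{j,0},\quad W_{j+1,0},\quad W_{j+1,1},\quad W_{j+1,2},\quad W_{j,1},\quad W_{j,2}$$

occur in this order, with gaps at least $cd_j$.

Fix $j$, and write $d=d_j$ and $Y(t)=y^{j+1}(t)/d^9$. The $y^{j+1}$-component $H(s)$ of the field has coordinates in $[0,d_{j+1}]$ and vanishes outside $S=\bigcup_iW_{j+1,i}$. Therefore

$$Y=Y(0)\ \text{ on }W_{j,0},\qquad\text{and }\nu_{j,0}\text{ is constant on }W_{j,0}. \tag{3.5}$$

For $t\in W_{j,1}\cup W_{j,2}$ we have

$$Y(t)=Y(0)+\mu(t)\,d^{-9}\int_Sa(t-s)H(s)\,ds. \tag{3.6}$$

Here $|S|\le Md^7$ and $t-s\ge cd$. By Lemma 2.1(a), the factor multiplying $\mu(t)$ has norm at most $Md^{-2}$ and Lipschitz constant at most $Md^{-3}$. Hence

$$\|Y(t)-Y(s)\|_\infty\le L|t-s|\qquad(s,t\in W_{j,1}\cup W_{j,2}),\quad\text{where }L=Md^{-3}. \tag{3.7}$$

**Step 3. The feedback holds the index in place.** We claim that there is $i\in\{1,2\}$ such that

$$|\nu_{j,i}(t)-\nu_{j,i}(s)|<\tfrac54\qquad(s,t\in P_{j,i}). \tag{3.8}$$

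Choose $i\in\{1,2\}$ with $u_j(0)/d^9+2i\in[0,2]+4\mathbb Z$. Write $\nu=\nu_{j,i}$, $\lambda=\lambda_{j,i}$ and $W_{j,i}=[t_0,t_1]$. By (3.4),

$$v(t):=\frac{u_j(t)-u_j(0)}{d^9}=\mu(t)w(t),\qquad w=a*F,\qquad F=d^{-5}\sum_{l=1}^2\varphi(\theta_{j,l})\chi(\nu_{j,l}).$$

Thus $0\le F\le d^{-5}$ on $[0,T]$, and $v\ge0$. If $i=1$, then $v(t_0)=0$. If $i=2$, then Lemma 2.1(a) gives $v(t_0)\le Md^{-5}d^7d^{-1}\le\frac14$.

Let $t_2\le t_1$ be maximal such that $v\le1$ on $[t_0,t_2]$. On this interval the argument of $\rho$ stays in one translate of $[0,3]$ by a multiple of $4$. Consequently

$$\lambda(t)=\text{const}-v(t)+d^{-4}\tau(t)\qquad(t_0\le t\le t_2). \tag{3.9}$$

Let $t_0\le s<t\le t_2$. Since $0\le w(s)=v(s)/\mu(s)\le M$,

$$\big|v(t)-v(s)-\mu(t)(w(t)-w(s))\big|\le M(t-s).$$

If $F=0$ on $[s,t]$, then Lemma 2.1(b) and (3.9) give

$$\lambda(t)-\lambda(s)\ge(cd^{-4}-M)(t-s)\ge L(t-s).$$

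If $F=d^{-5}$ on $[s,t]$, they give

$$\lambda(s)-\lambda(t)\ge(cd^{-5}-Md^{-4}-M)(t-s)\ge L(t-s).$$

By (3.3) and (3.7), we conclude that

$$F=0\text{ on }[s,t]\ \Longrightarrow\ \nu(t)\le\nu(s),\qquad\quad F=d^{-5}\text{ on }[s,t]\ \Longrightarrow\ \nu(t)\ge\nu(s). \tag{3.10}$$

Suppose that $\nu(t)\ge\nu(s)+\frac54$. Then $[\nu(s),\nu(t)]$ contains an interval $[m,m+\frac14]$ with $m\in\mathbb Z$. By continuity, on some subinterval of $[s,t]$ the function $\nu$ goes from $m$ to $m+\frac14$ without leaving $[m,m+\frac14]$. On that subinterval $F=0$, contrary to (3.10). Hence

$$\nu(t)<\nu(s)+\tfrac54\qquad(t_0\le s<t\le t_2). \tag{3.11}$$

If $t_2<t_1$, then $v(t_2)=1$, and so

$$\lambda(t_0)-\lambda(t_2)\ge\tfrac34-2d^3\ge\tfrac12\ge L|W_{j,i}|.$$

Then (3.3) gives $\nu(t_2)\ge\nu(t_0)+4$, contrary to (3.11). Thus $t_2=t_1$.

Finally, suppose that $s<t$ lie in $P_{j,i}$ and $\nu(t)\le\nu(s)-\frac54$. Then, on some subinterval of $[s,t]$, the function $\nu$ goes from $m+\frac34$ down to $m+\frac12$ without leaving $[m+\frac12,m+\frac34]$, for some $m\in\mathbb Z$. On that subinterval $F=d^{-5}$, again contrary to (3.10). Together with (3.11), this proves (3.8).

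**Step 4. Descent.** Call an integer $k\ge1$ *$j$-marked* if, for some $i\in\{0,1,2\}$,

$$|k-\nu_{j,i}(t)|\le2\quad\text{for all }t\in P_{j,i}.$$

By (3.5), an integer nearest to the value of $\nu_{j,0}$ on $P_{j,0}$ is $j$-marked. By (3.8), so is an integer nearest to any value of $\nu_{j,i}$ on $P_{j,i}$, for the $i$ chosen in Step 3. In particular, $j$-marked integers exist for every $j\ge j_0$.

Let $k$ be $(j+1)$-marked. Then $H_k=d_{j+1}$ on one of the intervals $P_{j+1,i}$. Since $H_k\ge0$ and $a\ge a(T)$, formula (3.6) gives

$$Y_k(t)-Y_k(0)\ge c\,d^{-9}d^8\ge12\qquad(t\in W_{j,1}\cup W_{j,2}).$$

There are two cases.

* If $|Y_k(0)|\ge6$, then $\nu_{j,0}\ge k+8$ on $W_{j,0}$, by (3.2) and (3.5).
* Otherwise $Y_k\ge6$ on $W_{j,1}\cup W_{j,2}$, and so $\nu_{j,i}\ge k+8$ on $W_{j,i}$ for $i=1,2$.

In both cases there is a $j$-marked integer greater than $k$.

Starting from any $J>j_0$ and descending, we obtain a $j_0$-marked integer greater than $J-j_0$. But the three continuous functions $\nu_{j_0,i}$ are bounded on $[0,T]$, so the $j_0$-marked integers form a bounded set. This is the required contradiction. ∎

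### 3.2. Cones in Banach spaces and cones of fuzzy numbers

The operator and the sign in the next lemma are needed for the two branches of $\ominus_{gH}$.

**Lemma 3.1.** *Let $C\subset X$ be a closed convex cone. Let $\pi:X\to Z$ be a bounded linear operator between Banach spaces such that $\pi(C\cap B_X)$ is not relatively compact. There is a continuous $h:Z\to C\cap B_X$ with the following property. For every admissible kernel $a$ on an interval $(0,T]$ and every function $\varepsilon:[0,T]\to\{-1,1\}$, no continuous $z:[0,T]\to Z$ satisfies*

$$z(t)=z(0)+\varepsilon(t)\,\pi\big((a*h(z))(t)\big),\qquad 0\le t\le T. \tag{3.12}$$

*Proof.* Apply Lemma 2.2 to $\pi(C\cap B_X)$, and choose $w_k\in C\cap B_X$ with $\pi w_k=e_k$. Split $\mathbb N$ into one point and two infinite sets. Write accordingly $\Lambda=(\Lambda_0,\Lambda_1,\Lambda_{-1})$, with values in $\mathbb R\times c_0\times c_0$. Define

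$$\xi(z)=\tfrac13\Big(1,\ g\big(\Lambda_0(z),\Lambda_1(z)\big),\ g\big(-\Lambda_0(z),-\Lambda_{-1}(z)\big)\Big),\qquad h(z)=\sum_k\xi_k(z)w_k .$$

The map $\xi:Z\to\ell_1$ is continuous and nonnegative, with $\|\xi\|_1\le1$. Hence $h$ is continuous with values in $C\cap B_X$.

Suppose that (3.12) holds. By (2.2),

$$\Lambda(z(t))=\Lambda(z(0))+\varepsilon(t)\,(a*\xi(z))(t).$$

The first coordinate shows that $\varepsilon(t)\int_0^ta$ is continuous. So $\varepsilon(t)$ equals a constant $\varepsilon$ on $(0,T]$. Put $\tau(t)=\varepsilon\Lambda_0(z(t))$, so that $\tau'=a/3>0$. Then $\varepsilon\Lambda_\varepsilon(z(t))$ solves (3.1) with $\mu=\frac13$, contrary to Theorem 3.1. ∎

**Theorem 3.2.** *Let $C$ be a closed convex cone in a Banach space $X$.*

(a) *Suppose that $C$ is locally compact. For every admissible kernel $a$ on $(0,T]$, every continuous $f:[0,T]\times C\to C$ and every $x_0\in C$, the equation $x=x_0+a*f(\cdot,x)$ has a local solution with values in $C$.*

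(b) *Suppose that $C$ is not locally compact. There is a continuous $f:X\to C\cap B_X$ such that $x=x_0+a*f(x)$ has no local solution, for any admissible kernel $a$ and any $x_0\in X$. In particular, ${}^cD^qx=f(x)$ has no local solution for any initial value and any $0<q\le1$.*

*Proof.* (a) This is the usual Schauder argument. The set $K_0=C\cap(x_0+B_X)$ is compact and convex. Let $M$ bound $\|f\|$ on $[0,T]\times K_0$, and choose $T'\in(0,T]$ with $M\int_0^{T'}a\le1$. The operator $x\mapsto x_0+a*f(\cdot,x)$ maps the set of continuous functions $[0,T']\to K_0$ continuously into itself. Its values have the common modulus of continuity $\delta\mapsto2M\int_0^\delta a$. The theorems of Arzelà–Ascoli and Schauder give a fixed point.

(b) Apply Lemma 3.1 with $\pi$ the identity and $\varepsilon=1$. ∎

**Theorem 3.3.** *Let $\tilde C$ be a nonempty closed subset of $(E^n,D)$ that is closed under addition and under multiplication by nonnegative numbers.*

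(a) *If $\tilde C$ is locally compact, then (2.1) has a local solution in $\tilde C$ for every $0<q\le1$, every continuous $f:[0,T]\times\tilde C\to\tilde C$ and every $x_0\in\tilde C$.*

(b) *If $\tilde C$ is not locally compact, there is a bounded continuous $f:E^n\to\tilde C$ such that $x(t)\ominus_{gH}x_0=I^qf(x)(t)$ has no local solution, for any $x_0\in E^n$ and any $0<q\le1$.*

*Proof.* The set $C=\iota(\tilde C)$ is a closed convex cone in $X=\ell_\infty([0,1]\times S^{n-1})$. In case (a), Theorem 3.2(a) gives a solution of $x=x_0+I^qf(\cdot,x)$, which satisfies (2.1).

For (b), put $\pi_\pm=\frac12(\mathrm{Id}\pm R)$. Since $\pi_++\pi_-=\mathrm{Id}$, at least one of the sets $\pi_\pm(C\cap B_X)$ is not relatively compact. Let $\pi$ be the corresponding projection and let $h$ be given by Lemma 3.1. Define $f(u)=\iota^{-1}h(\pi\iota u)$.

Suppose that $x$ is a solution, and put $z=\pi\iota x$. For each $t$, the vector $\iota x(t)-\iota x_0$ equals either $I^qh(z)(t)$ or $-RI^qh(z)(t)$. Since $\pi_\pm R=\pm\pi_\pm$, applying $\pi$ gives (3.12) for some choice of signs $\varepsilon(t)$. This contradicts Lemma 3.1. ∎

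### 3.3. Closed convex sets

If $K$ is convex and $G(x)\in K$, then $G(x)-x$ lies in the tangent cone of $K$ at $x\in K$. For $q=1$, the next result therefore shows that Nagumo's viability theorem [16] fails at every initial point, for a single field, on every closed convex set that is not locally compact.

**Theorem 3.4.** *Let $K$ be a closed convex subset of a Banach space $X$, and consider*

$$ {}^cD^qx=G(x)-x,\qquad x(0)=x_0. \tag{3.13}$$

(a) *If $K$ is locally compact, then (3.13) has a local solution in $K$ for every $0<q\le1$, every continuous $G:K\to K$ and every $x_0\in K$.*

(b) *If $K$ is not locally compact, there is a continuous $G:X\to K$ with bounded range such that (3.13) has no local solution, for any $x_0\in X$ and any $0<q\le1$.*

*Proof.* Let $\omega(t)=E_q(-t^q)$, where $E_q$ is the Mittag-Leffler function, and let $r=-\omega'$. By Pollard's theorem [18], $\omega$ is completely monotone. Hence $r$ is an admissible kernel, and $\int_0^tr=1-\omega(t)$. By the variation of constants formula [12], problem (3.13) is equivalent to

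$$x(t)=\omega(t)x_0+(r*G(x))(t). \tag{3.14}$$

(a) Choose $\delta>0$ such that $K_0=K\cap(x_0+\delta B_X)$ is compact. If $x$ has values in $K_0$, the right-hand side of (3.14) lies in $K$ by convexity. Its distance from $x_0$ is at most $(1-\omega(t))\max_{K_0}\|G-x_0\|$, which is at most $\delta$ for small $t$. We conclude as in Theorem 3.2(a).

(b) The set $K$ contains a bounded set that is not relatively compact. Lemma 2.2 gives a bounded sequence $e_k\in K$ and a map $\Lambda$. Split $\mathbb N$ into one point and infinitely many infinite sets, and write $\Lambda=(\Lambda_0,\eta,z^1,z^2,\dots)$, where $\eta$ and the $z^m$ have values in $c_0$. With $N$ and $p$ as in the proof of Theorem 3.1, put

$$\nu(x)=N(192\,\eta(x),5),\qquad\gamma_m(x)=\max\big\{\tfrac1{16}-\eta_m(x),\tfrac1{64}\big\}.$$

Define $\xi(x)\in\ell_1$ as follows:

* its $\eta$-part is $\frac1{16}p(\nu(x))$;
* its $z^m$-part is $2^{-m-1}g\big(-\gamma_m(x),z^m(x)/\gamma_m(x)\big)$;
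* its remaining coordinate is chosen so that all coordinates sum to $1$.

The parts in the first two items have total mass at most $\frac12+\frac12$. So $\xi$ is a continuous map into the probability vectors of $\ell_1$. Hence $G(x)=\sum_k\xi_k(x)e_k$ is continuous and bounded, with values in $K$.

Suppose that $x$ solves (3.14) on $[0,T]$. By (2.2),

$$\Lambda(x(t))=\omega(t)\Lambda(x_0)+(r*\xi(x))(t). \tag{3.15}$$

Let $m$ be an integer nearest to $\nu(x_0)$. By (3.2), $m\ge8$ and $|\eta_m(x_0)|<\frac1{32}$. Thus $\gamma:=\frac1{16}-\eta_m(x_0)>\frac1{32}$.

Decrease $T$ so that $|m-\nu(x(t))|\le2$ and $\omega(t)\ge\frac12$ on $[0,T]$. Then (3.15) gives

$$\eta_m(x(t))=\omega(t)\eta_m(x_0)+\tfrac1{16}(1-\omega(t)),\qquad\text{hence}\qquad\gamma_m(x(t))=\gamma\,\omega(t).$$

Divide the $z^m$-part of (3.15) by $\gamma\omega(t)$. We find that $z^m(x(t))/(\gamma\omega(t))$ solves (3.1) with

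$$a=r,\qquad\tau=-\gamma\omega,\qquad\mu=\frac{2^{-m-1}}{\gamma\omega}.$$

Since $\tau'=\gamma r>0$, this contradicts Theorem 3.1. ∎

## 4. Illustrative Examples

*Example 4.1.* Let $\tilde C\subset E^1$ consist of the fuzzy numbers with $[u]^\alpha=[-r(\alpha),r(\alpha)]$, where $r\ge0$ is nonincreasing and

$$|r(\alpha)-r(\beta)|\le r(0)\,|\alpha-\beta|.$$

This is a closed cone, and $D(u,0)=r(0)$. By the Arzelà–Ascoli theorem it is locally compact, so Theorem 3.3(a) applies. It contains the elements given by the linearly independent functions $r_k(\alpha)=2-\alpha^k/k$, $k\ge1$. Its closed linear span is therefore infinite-dimensional, and on that span even the weak form of Peano's theorem fails, by Theorem 3.2(b). Solvability on a cone thus cannot be read off from its span.

*Example 4.2.* For $0<b<1$, let $[u_b]^\alpha=[0,1]$ for $\alpha\le b$ and $[u_b]^\alpha=\{0\}$ for $\alpha>b$. These fuzzy numbers are at mutual distance $1$. So $E^1$ is not locally compact, and Theorem 3.3(b) applies.

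For this particular cone, and for the first branch of $\ominus_{gH}$ only, Dieudonné's idea [3] also gives an explicit Hölder field. Fix $0<\gamma<1$. Let $u_r(\alpha)$ be the right endpoint of $[u]^\alpha$, and put

$$w_\alpha(u)=u_r(\alpha)-u_r(1)+1-\alpha,\qquad[f(u)]^\alpha=[0,w_\alpha(u)^\gamma].$$

Then $f$ maps $E^1$ into $E^1$, and $D(f(u),f(v))\le(2D(u,v))^\gamma$.

Suppose that $x=x_0+I^qf(x)$ on $[0,T]$. Since $w_1=0$, for $\alpha<1$ the function $y_\alpha(t)=w_\alpha(x(t))$ satisfies

$$y_\alpha=y_\alpha(0)+I^q(y_\alpha^\gamma),\qquad y_\alpha(0)>0.$$

For a suitable $c>0$, the function $y(t)=ct^{q/(1-\gamma)}$ satisfies $y=I^q(y^\gamma)$. At a first point where $y_\alpha=y$, the two equations would give $y_\alpha-y\ge y_\alpha(0)>0$. Hence $y_\alpha(T)>y(T)>0$ for all $\alpha<1$. But $y_\alpha(T)\to0$ as $\alpha\uparrow1$, because the endpoints of a fuzzy number are left continuous in $\alpha$. So no such solution exists, for any $x_0$ and any $0<q\le1$.

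## 5. Conclusion and Future Works

For Caputo equations of order $0<q\le1$, a closed convex cone, in a Banach space or in $E^n$, behaves in one of two ways. If it is locally compact, every continuous field with values in the cone has a solution from every point of the cone. If it is not, one bounded continuous autonomous field has no solution at all.

Two questions are not settled here. Our construction gives no modulus of continuity, and we do not know whether the field in Theorem 3.2(b) can be chosen uniformly continuous on every cone that is not locally compact. Also, the feedback in Step 3 uses that the kernel is nonincreasing, so orders $q>1$ require another argument.
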